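# A Complexity Dichotomy for Zone Tariff Design on Minor-Closed Network Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zone tariff prices a journey by the number of zones it traverses. In the zone tariff design problem, passengers travel on fixed paths, and at most $N$ zones and a price function are chosen to minimize the weighted sum of absolute deviations from reference prices. There are four variants: zones are arbitrary or connected, and they are counted once or at every entry. Schöbel and Urban proved NP-completeness for two arbitrary zones in general networks, and for an unbounded number of connected zones in trees.

In this paper, we determine the complexity of all four variants on every minor-closed class of networks, for every fixed $N\ge2$ and for $N$ as part of the input. Each case is polynomial or strongly NP-complete, and four explicit families of networks decide which. If $N$ is part of the input, no variant admits a finite approximation ratio even on a single line, unless P = NP. In the polynomial cases with fixed $N$, the exponent of our running time is linear in $N$. Under the Exponential Time Hypothesis, this order is optimal for every infinite class. The results hold with and without the usual linear conditions for the no-elongation and no-stopover properties.

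**Keywords:** public transport, zone tariff, complexity dichotomy, graph minors, dynamic programming

## 1 Introduction

### 1.1 Zone Tariffs

An operator who introduces a zone tariff has to group the stations into zones and to fix a price for each number of traversed zones. With *multiple counting*, a zone is charged whenever a journey enters it. With *single counting*, it is charged only once. The operator may also insist that zones are *connected*. The new fares should stay close to reference prices, for instance those of the tariff being replaced.

This task is hard in general, but many networks have a simple shape and many tariffs have few zones. We therefore ask which combinations of network structure and number of zones allow an efficient solution.

### 1.2 Literature Review

**Deviation from Reference Prices.** Hamacher and Schöbel [HS04] prove NP-hardness for the maximum deviation, and Babel and Kellerer [BK03] study this objective on special networks with a price for each pair of zones. Our starting point is the work of Schöbel and Urban [SU25] on the sum of absolute deviations. They show NP-completeness for arbitrary zones with $N=2$ [SU25, Thm. 26], and for connected zones on trees with $N$ in the input [SU25, Thm. 27]. These theorems do not cover lines, arbitrary zones on trees, or a fixed number of connected zones.

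**Revenue Maximization.** Otto and Boysen [OB17] obtain hardness results when passengers have a limited willingness to pay. Hoefer et al. [HKP+25] consider trees with a given price function and no bound on the number of zones. They prove APX-hardness on stars and strong NP-hardness on lines, and they outline an approximation scheme for lines. Our objective is different, and our prices are decision variables.

**Connected Partitions.** The graphs $K_{2,m}$ are known to make gerrymandering with two connected districts hard [IKKO21]. Ding [Din17] describes the graphs without a large $K_{2,m}$ minor by means of fans and of ladders with local crossings. Trees with few leaves, fans and ladders play a similar role in Section 4, although our algorithms do not use his structure theorem.

### 1.3 Our Contribution

We extend the two NP-completeness theorems of [SU25] to a classification of all minor-closed network classes (Theorem 4), summarized in Table 1. A *two-hub network* is a graph $K_{2,m}$, and a *braid* consists of two parallel lines with crossovers between consecutive stations.

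| variant | counting | zones | fixed $N\ge 2$ | $N$ in the input |
|---|---|---|---|---|
| ZD-MA | multiple | arbitrary | lines; stars | lines; stars |
| ZD-SA | single | arbitrary | stars | lines; stars |
| ZD-MC | multiple | connected | two-hub networks; braids | lines; stars |
| ZD-SC | single | connected | two-hub networks | lines; stars |

*Table 1: On a minor-closed class, a variant is strongly NP-complete if the class contains all members of at least one listed family. Otherwise it is polynomial.*

On a single line with $N$ in the input, it is already NP-complete to decide whether all reference prices can be met exactly (Theorem 5). On the positive side, we solve ZD-SC for fixed $N$ whenever a fixed two-hub network is excluded as a minor, although there can be exponentially many feasible zone partitions (Theorem 11). Our algorithms have exponent $\mathcal O(N)$, which cannot be lowered to $o(N)$ on any infinite minor-closed class under the Exponential Time Hypothesis (Theorem 8).

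Section 2 fixes the notation and states the classification. Sections 3 and 4 contain the reductions and the algorithms, which Section 5 combines. Section 6 concludes.

## 2 General Problem Description

We use the model of [SU25]. A public transport network (PTN) is a connected simple graph $G=(V,E)$. A node set is *connected* if it is nonempty and induces a connected subgraph. A path may repeat nodes, and it is *elementary* if it does not.

Given a partition of $V$ into zones, an edge is a *border* if its ends lie in different zones. For multiple counting, $\sigma(W)$ is one plus the number of border crossings of the path $W$. For single counting, $\sigma(W)$ is the number of zones that meet its node set $V(W)$.

**Definition 1** (Zone tariff design problem [SU25]). An instance consists of a PTN, a bound $N$, and a nonempty set $D$ of origin-destination (OD) pairs. Each $d\in D$ has a path $W_d$, a reference price $r_d\in\mathbb Q_{\ge0}$ and $t_d\in\mathbb N_{\geq1}$ passengers. We seek a partition of $V$ into at most $N$ zones and a function $P\colon\mathbb N_{\ge1}\to\mathbb R_{\ge0}$ minimizing
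$$\sum_{d\in D}t_d\,|r_d-P(\sigma(W_d))|.$$
In ZD-MC and ZD-SC, every zone must be connected. The decision version asks for a value of at most $J$.

We write $|I|$ for the encoding length of an instance. In the algorithms, we assume $N\le|V|$.

The no-elongation and no-stopover properties say that passengers gain nothing by buying a longer ticket or by splitting a ticket. As in the algorithms of [SU25], we impose them through the following sufficient conditions [SU22]:

- **(NE)** $P(j)\le P(j+1)$ for all $j$.
- **(NS)** $P(j)\le P(i_1)+P(i_2)$ for all $i_1,i_2\le j$ with $i_1+i_2=j+1$ (multiple counting) or $i_1+i_2\ge j+1$ (single counting).

*All theorems below hold with either, both or neither of these conditions.* We call $P$ *mild* if it satisfies (NE) and $P(j)\le2P(1)$ for all $j$. A mild function also satisfies (NS).

**Lemma 2** ([SU25, Thm. 30 and the subsequent linear program]). *Let the zone partition be fixed. Without (NE) and (NS), some optimal price function takes only reference prices as values. With or without these conditions, optimal prices can be computed in polynomial time.*

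Prices are represented by a list $(p_1,\dots,p_\kappa)$, where $\kappa$ bounds all $\sigma(W_d)$. A list that satisfies the imposed conditions extends to a function that satisfies them: repeat $p_\kappa$ if (NE) is imposed, and append zeros otherwise.

**Definition 3** (Network classes). A class of PTNs is *minor-closed* if it contains all connected minors of its members. A *line* is a path graph, a *star* is a graph $K_{1,m}$, and a *two-hub network* is a graph $K_{2,m}$. For $m\ge2$, the *braid* $B_m$ has nodes $a_1,b_1,\dots,a_m,b_m$ and all four edges between $\{a_i,b_i\}$ and $\{a_{i+1},b_{i+1}\}$ for each $i<m$.

**Theorem 4.** *Let $\mathcal G$ be a minor-closed class of PTNs. Consider one of the four variants, with $N\ge2$ fixed or with $N$ in the input. If $\mathcal G$ contains all members of a family in the corresponding entry of Table 1, the decision problem on $\mathcal G$ is strongly NP-complete. Otherwise, an optimal solution can be computed in polynomial time.*

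Membership in NP follows by guessing the zones and applying Lemma 2.

## 3 Hardness Results

All our reductions use polynomially bounded integers and have two properties.

- For a yes-instance, the bound $J$ is attained with a mild price function.
- For a no-instance, every solution exceeds $J$, whatever the price function, the counting rule and the number or shape of the zones.

Hence it does not matter whether (NE) and (NS) are imposed, or whether the two properties are required directly of the fares. Moreover, hardness for $N=2$ extends to every fixed $N\ge2$.

### 3.1 Lines and Braids

We call the elementary subpaths of a line *segments*. Under both counting rules, extending a segment by one node raises $\sigma$ by $0$ or $1$. Segments $S,S'$ with a common node satisfy
$$\sigma(S\cap S')+\sigma(S\cup S')\le\sigma(S)+\sigma(S').\tag{1}$$
For multiple counting, this is an equation. For single counting, it holds because a zone meeting $S\cap S'$ meets both segments.

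**Theorem 5.** *Deciding whether the optimal value is zero is strongly NP-complete, even if $t_d=1$ for all $d\in D$,*

- *for all four variants on lines, with $N$ in the input,*
- *for ZD-MA on lines, with any fixed $N\ge2$,*
- *for ZD-MC on braids, with any fixed $N\ge2$.*

*Unless P = NP, no polynomial algorithm has a finite approximation ratio in these cases.*

*Proof.* We reduce from 3-SAT. Number the literals $1,\dots,2n$ so that $2i-1$ and $2i$ are complementary. Let $K:=60n+5$. An integer is *regular* if it lies in $\{2,\dots,K\}$ and is not divisible by $10$. Giving a segment the *label* $j$ means creating an OD pair that travels along it with reference price $K+j$. All labels will be regular. The line is a concatenation of the following node-disjoint parts.

*Calibration part.* It has nodes $u_1,\dots,u_{2K}$. For every regular $j$, each of its segments with $j$ nodes gets the label $j$.

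*Clause parts.* For a clause with literals $\ell_1,\ell_2,\ell_3$, let $s:=10(\ell_1+\ell_2+\ell_3)$. The part has $s-2$ nodes and consists of consecutive segments $S_1,S_2,S_3$, where neighboring segments share one node. Segment $S_i$ has $10\ell_i$ nodes and label $10\ell_i-1$. The whole part has label $s-4$, and the part without its first node has label $s-5$.

*Variable parts.* For complementary literals $\ell,\ell+1$, let $s:=10\ell$. The part has nodes $y_1,\dots,y_{s+12}$. Writing $[a,b]$ for $(y_a,\dots,y_b)$, we use these labels:

| segment | $[6,s+6]$ | $[1,s+12]$ | $[1,s+6]$ | $[2,s+6]$ | $[6,s+12]$ | $[6,s+11]$ |
|---|---|---|---|---|---|---|
| label | $s+1$ | $s+11$ | $s+5$ | $s+4$ | $s+6$ | $s+5$ |

First, let a satisfying assignment be given. Set $P(10\ell):=K+10\ell-1$ for true literals $\ell$ and $P(10\ell):=K+10\ell+1$ for false ones. For all other $j$, set $P(j):=K+\min\{j,K\}$. This function is mild. Declare all edges to be borders, with the following exceptions.

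- In a clause part, select a segment $S_i$ whose literal is true. The second edge of each of the other two segments is not a border.
- In a variable part with $\ell$ false, $\{y_6,y_7\}$ is not a border. Then $\sigma([6,s+6])=s$, and the other five segments have $\sigma$ equal to their labels.
- In a variable part with $\ell+1$ false, $\{y_2,y_3\}$ and $\{y_{s+10},y_{s+11}\}$ are not borders. Then $\sigma([1,s+12])=s+10$, and the other five segments have $\sigma$ equal to their labels.

Taking the pieces between the borders as zones meets every reference price. This solution is feasible for all variants with $N=|V|$. For multiple counting, the same borders arise if the pieces are assigned alternately to two zones. If the line is the path $(a_1,\dots,a_m)$ of a braid, we additionally put each $b_i$ into the zone not containing $a_i$. Both zones are then connected.

Conversely, consider any solution of value zero. For $i>K$, the segments $(u_{i-K+1},\dots,u_{i-1})$ and $(u_{i-K+1},\dots,u_i)$ have different labels, so their values of $\sigma$ differ. For multiple counting, $\{u_{i-1},u_i\}$ is therefore a border. For single counting, $u_i$ shares its zone with none of its $K-1$ predecessors. In both cases, $\sigma((u_{K+1},\dots,u_{K+j}))=j$ for $j\le K$. Hence $P(j)=K+j$ for all regular $j$. As clause and variable parts have at most $K$ nodes, we obtain:

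($*$) For a labeled segment in such a part, $\sigma$ equals the label or is not regular.

Suppose that a segment with label $j$ arises from one with label $j-1$ by adding a node. Their values of $\sigma$ differ, so they are consecutive and one of them is regular. By ($*$), both values equal the labels.

Call a literal $\ell$ *marked* if $P(10\ell)=K+10\ell-1$. A whole clause part has $\sigma=s-4$, so (1) gives $\sigma(S_1)+\sigma(S_2)+\sigma(S_3)\ge s-2$. Thus $\sigma(S_i)=10\ell_i$ for some $i$, and $\ell_i$ is marked.

In a variable part, $\sigma([1,s+6])=s+5$ and $\sigma([6,s+12])=s+6$. Let $\alpha:=\sigma([6,s+6])$ and $\beta:=\sigma([1,s+12])$. Then $\alpha\ge s$ and $\beta\ge s+6$, and ($*$) improves the latter to $\beta\ge s+10$. By (1), $\alpha+\beta\le2s+11$. Hence $\alpha=s$ or $\beta=s+10$, which means $P(s)=K+s+1$ or $P(s+10)=K+s+11$. So complementary literals are never both marked, and making all marked literals true satisfies the formula. ∎

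### 3.2 Stars and Two-Hub Networks

The next two reductions start from Independent Set.

**Instance:** a graph $H=(\{1,\dots,n\},F)$ and an integer $k$ with $2\le k\le n$.
**Question:** Does $H$ have $k$ pairwise nonadjacent nodes?

We write $F(X)$ for the set of edges with both ends in $X$. An OD pair is *heavy* if it has $J+1$ passengers. When analyzing a solution of value at most $J$, we may assume by Lemma 2 that its prices are integers. It then meets the reference prices of all heavy pairs.

The following gadget adapts the triangle used in [SU25, Thm. 26] to networks without cycles. For $q_1\neq q_2$, an *anchor* on an elementary path $(a,c,b)$ consists of the heavy pairs $(a,c)$, $(c,b)$ and $(a,b)$. They travel along this path and have reference prices $q_1$, $q_2$ and $q_2$.

**Lemma 6.** *If the three reference prices of an anchor are met, then $\sigma((a,c))=1$, $P(1)=q_1$ and $P(2)=q_2$.*

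*Proof.* Since $q_1\ne q_2$, exactly one of the two edges is a border. Hence $\sigma((a,c,b))=2$ and $P(2)=q_2$. The edge with reference price $q_1$ is therefore not the border. ∎

Encoding a graph by paths between the leaves of a star goes back to [GVY97] and also underlies [SU25, Thm. 27].

**Theorem 7.** *The decision problem is strongly NP-complete*

- *for all four variants on stars, with $N$ in the input,*
- *for ZD-MA and ZD-SA on stars, with any fixed $N\ge2$,*
- *for ZD-MC and ZD-SC on two-hub networks, with any fixed $N\ge2$.*

*Proof.* By adding two universal nodes, we may assume that $H$ has minimum degree at least $2$. Take a star with center $c$ and leaves $a,b,v_1,\dots,v_n$, and set $J:=|F|-k\geq 0$. Create

- an anchor on $(a,c,b)$ with $q_1=1$ and $q_2=2$,
- a pair $(c,v_i)$ with reference price $1$ and $\deg_H(i)-1$ passengers for each $i$,
- a pair with path $(v_i,c,v_j)$, reference price $2$ and one passenger for each $\{i,j\}\in F$.

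Consider a solution of value at most $J$, and let $X$ be the set of all $i$ for which $\{c,v_i\}$ is a border. By Lemma 6, the value is at least
$$\sum_{i\in X}(\deg_H(i)-1)+|\{e\in F:e\cap X=\emptyset\}|=|F|+|F(X)|-|X|.\tag{2}$$
Thus $|X|-|F(X)|\ge k$. Deleting one end of each edge of $F(X)$ from $X$ leaves an independent set of size at least $k$.

Conversely, let $X$ be independent with $|X|=k$. Use the mild prices $(1,2,2,\dots)$ and the zone $\{a,c\}\cup\{v_i:i\notin X\}$. However the remaining $k+1$ leaves are divided into further zones, the value equals (2), which is $J$. As singletons, they give a partition into $k+2$ connected zones. As one zone, they give a partition into two zones. In $K_{2,n+2}$, adding the second hub makes this second zone connected. ∎

### 3.3 Dependence on the Number of Zones

Independent Set is W[1]-hard with parameter $k$ (see [CFK+15]). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ [CHKX06].

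**Theorem 8.** *On every infinite minor-closed class of PTNs, all four variants are W[1]-hard with parameter $N$. Under ETH, none of them can be solved on this class in time $f(N)|I|^{o(N)}$ for a computable $f$.*

*Proof.* Up to isomorphism, only finitely many connected graphs obey given bounds on the degree and on the length of elementary paths. So the class contains all stars or all lines. For stars, the proof of Theorem 7 is a reduction with $N=k+2$. We give one for lines with $N=2k+1$.

Let $q_j:=2k^2-(k+1-j)^2$ for $1\le j\le k+1$. These values increase strictly from $k^2$ to $2k^2$. For a $k$-element set $X\subseteq\{1,\dots,n\}$ with incidence vector $x$ and for $0\le a\le b\le n$, define
$$Q_{a,b}(X):=q_{1+|X\cap\{a+1,\dots,b\}|}.$$
Expanding the squares shows, for $1\le i<j\le n$,
$$Q_{i,j}+Q_{i-1,j-1}-Q_{i-1,j}-Q_{i,j-1}=2x_ix_j.$$
The terms $Q_{a,a}$ and $Q_{0,n}$ do not depend on $X$. Let $A$ be the set of all other index pairs. Summing over $F$ gives integers $\gamma$ and $\gamma_{ab}$, independent of $X$, with $|\gamma_{ab}|\le2$ and
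$$2|F(X)|=\gamma+\sum_{(a,b)\in A}\gamma_{ab}Q_{a,b}(X).$$
Put $r_{ab}:=q_{k+1}$ if $b>a+1$ and $\gamma_{ab}<0$, and $r_{ab}:=q_1$ otherwise. Set
$$C:=-\gamma-\sum_{(a,b)\in A}\gamma_{ab}r_{ab},\qquad\delta:=q_2-q_1,\qquad M:=|C|+2k+3,\qquad J:=Mk\delta+C.$$

The line is $u_0,\dots,u_{k+1}=v_0,v_1,\dots,v_n$. Its heavy pairs are

- $(u_0,u_j)$ with reference price $q_j$ for $1\le j\le k+1$,
- $(u_1,u_2)$ with reference price $q_2$,
- $(v_0,v_n)$ with reference price $q_{k+1}$.

For each $(a,b)\in A$, we add the pair $(v_a,v_b)$ with reference price $r_{ab}$. It has $M+\gamma_{ab}$ passengers if $b=a+1$ and $|\gamma_{ab}|$ passengers otherwise. Pairs without passengers are omitted. If each of these pairs pays $Q_{a,b}(X)$ for a $k$-element set $X$, they contribute
$$Mk\delta+\sum_{(a,b)\in A}\gamma_{ab}\,(Q_{a,b}(X)-r_{ab})=J+2|F(X)|.\tag{3}$$

Let $X$ be independent with $|X|=k$. Cut the line at $\{u_j,u_{j+1}\}$ for $1\le j\le k$ and at $\{v_{i-1},v_i\}$ for $i\in X$. This gives $2k+1$ connected zones. The mild function $P(j):=q_{\min\{j,k+1\}}$ meets all heavy reference prices, and the value is $J$ by (3).

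Conversely, consider a solution of value at most $J$. The heavy pairs include an anchor on $(u_0,u_1,u_2)$. Since the $q_j$ are distinct and each added node raises $\sigma$ by at most one, Lemma 6 and induction give $\sigma((u_0,\dots,u_j))=j$ and $P(j)=q_j$ for $1\le j\le k+1$. Consequently, $\sigma((v_0,\dots,v_n))\ge k+1$.

Let $X$ be the set of all $i$ for which $\{v_{i-1},v_i\}$ is a border. Then $|X|\ge k$. More than $k$ such borders would cost at least $(M-2)(k+1)\delta>J$, so $|X|=k$. For single counting, the $k+1$ pieces of $(v_0,\dots,v_n)$ must then lie in distinct zones. Under either rule, $(v_a,v_b)$ thus pays $Q_{a,b}(X)$, and (3) yields $F(X)=\emptyset$. ∎

## 4 Algorithms

Throughout this section, $h\ge3$ is a constant. A family of subsets of an $s$-element set *shatters* a set $T$ if every subset of $T$ is the intersection of $T$ with a member. By the Sauer–Shelah lemma [Sau72, She72], a family that shatters no set of size $q$ has at most $(s+1)^q$ members.

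**Lemma 9.** *Let $G$ have no $K_{2,h}$ minor, and let $Y,Z$ be disjoint connected node sets.*

1. *The nodes of $Z$ with a neighbor in $Y$ are covered by at most $h$ elementary paths in $G[Z]$.*
2. *If an elementary path $R$ avoids $Y$ and meets $Z$, fewer than $h$ components of $R-Z$ have a neighbor in $Y$.*

*Proof.* 1. Take a minimal tree in $G[Z]$ containing these nodes. All its leaves have a neighbor in $Y$. If it had at least $h$ leaves, they would form a $K_{2,h}$ minor together with $Y$ and the set of inner nodes. The paths from one node of the tree to its leaves give the cover.

2. Each such component is adjacent to both $Y$ and $Z$. ∎

### 4.1 Single Counting

Under single counting, a zone affects the objective only through the set of OD paths that it meets. For $x\in V$ and $Z\subseteq V$, let
$$D_x(Z):=\{d\in D: x\in V(W_d),\ V(W_d)\cap Z\ne\emptyset\}.$$
The next lemma bounds the number of these sets polynomially, even where there are exponentially many possible zones.

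**Lemma 10.** *Let $x\in V$ and $\tau:=(|V||D|+2)^{h^3}$. There are at most $\tau$ distinct sets $D_x(Z)$*

1. *over all $Z\subseteq V$, if $G$ has no $K_{1,h}$ minor,*
2. *over all connected $Z\subseteq V$, if $G$ has no $K_{2,h}$ minor.*

*Proof.* All sets $Z$ containing $x$ give the same $D_x(Z)$, so let $x\notin Z$.

1. Let $Z'\subseteq Z$ be the set of outside neighbors of the component of $G-Z$ that contains $x$. Then $|Z'|<h$ and $D_x(Z)=D_x(Z')$. This leaves at most $(|V|+1)^h$ possibilities.

2. For each $d$ with $x\in V(W_d)$, fix a spanning tree of $G[V(W_d)]$. Let $\mathcal S$ be the set of all elementary paths in these trees from $x$ to another node, so $|\mathcal S|\le|V||D|$. For $S\in\mathcal S$, let $e(S)$ be its last node and $S^\circ$ the set of its other nodes. Define
$$\Phi(Z):=\{S\in\mathcal S: e(S)\in Z,\ S^\circ\cap Z=\emptyset\}.$$
An OD pair through $x$ belongs to $D_x(Z)$ exactly if one of the paths of its tree belongs to $\Phi(Z)$. So $\Phi(Z)$ determines $D_x(Z)$. It suffices to prove that the sets $\Phi(Z)$, for connected $Z$ avoiding $x$, shatter no $h^3$ paths.

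Suppose they do, and choose $Z$ such that $\Phi(Z)$ contains all these paths. The union of their sets $S^\circ$ is connected, avoids $Z$, and is adjacent to each of their last nodes. By Lemma 9.1, some elementary path $R$ in $G[Z]$ contains the last nodes of $h^2$ of them. Number these paths $S_1,\dots,S_{h^2}$ by the position of their last nodes on $R$, breaking ties arbitrarily. The set $Y:=\bigcup_iS_i^\circ$ is connected and avoids $R$.

For each $g\in\{1,\dots,h\}$, shattering provides a connected set $Z_g$ with
$$S_i\in\Phi(Z_g)\iff i\not\equiv g\pmod h.$$
In particular, $Z_g$ meets $R$. We claim that it also meets $Y$. Otherwise, $e(S_i)\in Z_g$ holds exactly for $i\not\equiv g$. The $h$ nodes $e(S_i)$ with $i\equiv g$ then lie in distinct components of $R-Z_g$, because $e(S_{i+1})$ separates $e(S_i)$ from $e(S_{i+h})$. This contradicts Lemma 9.2.

Let $C$ be the component of $G-Y$ containing $R$. Since $Z_g$ is connected and meets both $C$ and $Y$, it contains a node $y_g\in Y$ adjacent to $C$. By the choice of $Z_g$, the node $y_g$ lies in $S_i^\circ$ only if $i\equiv g$. Hence $y_1,\dots,y_h$ are distinct and different from $x$.

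For each $g$, choose $S_i$ with $y_g\in S_i^\circ$ and take the nodes preceding $y_g$ on it. The union $Y'\subseteq Y$ of these initial parts is connected through $x$. It contains none of $y_1,\dots,y_h$ and is adjacent to all of them. Thus $Y'$, $C$ and $y_1,\dots,y_h$ form a $K_{2,h}$ minor, a contradiction. ∎

We combine this bound with the standard dynamic program for connectivity on tree decompositions (see [CFK+15]). Graphs excluding a fixed planar minor have bounded treewidth [RS86]. In both cases of Lemma 10, we can therefore compute in polynomial time a tree decomposition whose bags $X_i$ have at most $w=w(h)$ nodes [Bod96]. We make it rooted and binary, with an empty root bag. Let $U_i$ be the union of $X_i$ and all bags below it. No edge joins $U_i\setminus X_i$ to $V\setminus U_i$.

Fix a price list $(p_1,\dots,p_N)$. A *coloring* of $U_i$ is a map $c\colon U_i\to\{1,\dots,N\}$, whose classes represent the parts of the zones in $U_i$. Its *cost* is the contribution of the OD pairs with $V(W_d)\subseteq U_i\setminus X_i$.

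For ZD-SA, every coloring is *admissible*. For ZD-SC, a coloring is admissible if each color class is connected or has all its components meeting $X_i$. Restrictions of feasible colorings of $V$ are admissible, and admissible colorings at the root are feasible.

The *state* of $c$ records, for each color and its class $Z$,

- (a) the family of sets $C\cap X_i$, where $C$ ranges over the components of $G[Z]$,
- (b) the set $D_x(Z)$ for each $x\in X_i$.

> **Algorithm 1: Zone partition for single counting and given prices**
>
> For each bag $X_i$, from the leaves to the root:
> 1. Generate all colorings of $U_i$ whose restriction to $U_j$ lies in the table $T_j$ for every child $j$.
> 2. Discard those that are not admissible.
> 3. Store in $T_i$ one cheapest remaining coloring for each state that occurs.
>
> Return a cheapest coloring in the table of the root.

**Theorem 11.** *For fixed $h$, an optimal solution can be computed in time $|I|^{\mathcal O(N)}$*

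- *for ZD-SA on PTNs without a $K_{1,h}$ minor,*
- *for ZD-SC on PTNs without a $K_{2,h}$ minor.*

*Proof.* *Running time of Algorithm 1.* For each color, (a) has at most $2^{2^w}$ values. For ZD-SA, each set in (b) has at most $\tau$ values. For ZD-SC, an admissible class $Z$ has at most $w$ components, and $D_x(Z)$ is the union of their sets $D_x$. This gives at most $(\tau+1)^w$ values. So every table has at most $\bigl(2^{2^w}(\tau+1)^{w^2}\bigr)^N=|I|^{\mathcal O(N)}$ entries. Step 1 combines at most two tables with at most $N^w$ colorings of the bag.

*Correctness of Algorithm 1.* Take a feasible coloring of $V$, and replace its restriction $c$ to $U_i$ by an admissible $c'$ with the same state. By (a), the colors on $X_i$ do not change. By (b), each OD path meeting $X_i$ sees the same colors as before. Every other OD path lies within $U_i\setminus X_i$ or outside $U_i$. Thus the objective changes by the cost of $c'$ minus the cost of $c$.

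For ZD-SC, we also check that the zones stay connected. Consider the family (a) of one color.

- If it is empty, neither $c$ nor $c'$ uses the color.
- If it contains the empty set, the classes under $c$ and $c'$ are both connected and avoid $X_i$. As the original zone is connected, the color does not occur outside $U_i$.
- Otherwise, all components meet $X_i$, and $c$ and $c'$ connect the same nodes of $X_i$.

So the replacement is feasible.

Call a bag *active* if it has been processed and its parent, if any, has not. We maintain an optimal coloring whose restriction to $U_j$ lies in $T_j$ for all active bags $X_j$. When $X_i$ is processed, the restriction to $U_i$ is generated and admissible, and we replace it by the stored coloring of its state. This preserves optimality. It does not affect the other bags $X_j$ that remain active, because they satisfy $U_j\cap U_i\subseteq X_i$. Hence the root table contains an optimal coloring.

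*Choice of prices.* Single counting gives $\sigma\le N$. The permitted price lists form a polyhedron in $\mathbb R^N_{\ge0}$ described by $\mathcal O(N^3)$ inequalities. The hyperplanes $p_j=r_d$ divide it into pointed polyhedra. For any zone partition, the objective is linear and nonnegative on each of them, so its minimum is attained at a vertex of one of them.

Each such vertex solves $N$ independent equations from a list of $N|D|+\mathcal O(N^3)$ equations, and this list does not depend on the partition. We enumerate these $|I|^{\mathcal O(N)}$ points, run Algorithm 1 for each permitted one, and keep the best result. ∎

### 4.2 Multiple Counting

For ZD-MC, Theorem 5 requires us to exclude a braid as well. We show that all feasible partitions can then be listed. A *bond* is the set of edges between the two sides of a partition of $V$ into two connected sets. It determines this partition.

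**Lemma 12.** *A PTN with neither a $K_{2,h}$ minor nor a $B_h$ minor has at most $(|E|+1)^{\mathcal O(h^7)}$ bonds.*

*Proof.* Let $m:=8h^2$ and $\ell:=4(m+1)$. By the Sauer–Shelah lemma, it suffices to show that the bonds shatter no set $F$ of $2h^3\ell^2$ edges. Suppose they do.

*Step 1: Finding a ladder.* Some bond contains $F$. Applying Lemma 9.1 to both of its sides gives disjoint elementary paths $R_1,R_2$, the *rails*, joined by at least $2h\ell^2$ edges of $F$.

No node $v$ is incident with $2h$ of these edges. Otherwise, number $2h$ of them along the opposite rail $R$, and choose a bond containing exactly the even ones among them. Let $Z$ be its side avoiding $v$. The odd edges end in $h$ distinct components of $R-Z$, which contradicts Lemma 9.2 for $Y=\{v\}$.

By König's edge coloring theorem, $\ell^2$ of the edges between the rails form a matching. By the Erdős–Szekeres theorem, after possibly reversing $R_2$, some $\ell$ of them occur in the same order on both rails. Number them in this order.

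*Step 2: Finding jumps.* Choose a bond containing exactly the odd ones among these $\ell$ edges. At least $m+1$ even ones lie within a common side. Call $m+1$ of them the *rungs* $g_0,\dots,g_m$, in order, and let $Z$ be the other side. Shorten the rails so that they start at $g_0$ and end at $g_m$.

For $1\le i\le m$, *cell* $i$ consists of the rail nodes strictly between $g_{i-1}$ and $g_i$. Every cell contains an odd edge and hence meets $Z$, while no rung meets $Z$.

Let $Z_0$ be the set of rail nodes in $Z$. Choose a spanning forest of $G[Z]$ with exactly one node of $Z_0$ in each tree, and contract every tree to that node. The rails and rungs are unaffected, and $Z_0$ becomes connected. In this minor, every cell therefore has an edge to another cell. We call such an edge a *jump*.

*Step 3: Localizing the jumps.* Divide the cells into $2h$ blocks of $4h$ consecutive cells. We claim that every block contains both ends of some jump.

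Otherwise, each cell of some block has a jump leaving the block. Among these, $h$ jumps start on the same rail and leave in the same direction. By symmetry, assume that they start on $R_1$ and end before the rung $g_p$ at which the block begins. Let $Y$ consist of both rails up to and including $g_p$, and let $Y'$ be the rest of $R_2$. Both sets are connected.

For each of the $h$ cells $i$ concerned, take the part of $R_1$ after $g_{i-1}$ up to and including the end of $g_i$. These parts are disjoint. Each is joined to $Y$ by its jump and to $Y'$ by $g_i$. This $K_{2,h}$ minor proves the claim.

*Step 4: Obtaining a forbidden minor.* Choose one jump in each block, together with a rung lying between its two cells. Either $h$ of these jumps have both ends on one rail, or $h$ of them change rails.

In the first case, reroute the rails along these $h$ jumps. The nodes bypassed by a jump form a nonempty path. This path is adjacent to its own rerouted rail and, through the chosen rung, to the other one. As the jumps lie in different blocks, we obtain a $K_{2,h}$ minor.

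In the second case, cut the rails for each of the $h$ jumps as follows. Cut the rail with the earlier end of the jump just before the chosen rung, and cut the other rail just after it. Each rail splits into $h+1$ pieces. Consecutive pieces of one rail are joined by the cut edge, and the jump and the rung supply the two diagonal connections. Contracting the pieces gives a $B_{h+1}$ minor. Both cases contradict the assumption. ∎

**Theorem 13.** *For fixed $h$, ZD-MC can be solved in time $|I|^{\mathcal O(N)}$ on PTNs with neither a $K_{2,h}$ minor nor a $B_h$ minor.*

*Proof.* Consider a partition into at least two connected zones. Contracting the zones gives a connected graph, which has a node whose deletion keeps it connected. So some zone $Z$ is a side of a bond. The other zones partition the PTN $G-Z$, which excludes the same minors.

We can thus list all feasible partitions by removing a side of a bond at most $N-1$ times. The minimal edge cuts separating two given nodes can be enumerated in linear time per cut [TSOA80]. By Lemma 12, each removal therefore has polynomially many options, which we find in polynomial time. Finally, we apply Lemma 2 to each of the $|I|^{\mathcal O(N)}$ partitions. ∎

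## 5 Classification

*Proof of Theorem 4.* Theorems 5 and 7 give hardness for every family in Table 1. Now assume that $\mathcal G$ misses a member of each family in the relevant entry. Since $\mathcal G$ is minor-closed, no PTN in $\mathcal G$ has that member, or a larger one of its family, as a minor.

If a line and a star are missing, $\mathcal G$ is finite, as noted in the proof of Theorem 8. We then apply Lemma 2 to a constant number of partitions. This settles ZD-MA and all cases with $N$ in the input. For fixed $N$, Theorem 11 covers ZD-SA and ZD-SC, and Theorem 13 covers ZD-MC. ∎

**Example 14.** For fixed $N\ge2$, the four rows of Table 1 describe four different boundaries.

- On lines, ZD-MA is NP-complete and the other three variants are polynomial.
- On trees, and also on outerplanar PTNs, the variants with arbitrary zones are NP-complete and those with connected zones are polynomial. These classes contain all stars but exclude $K_{2,3}$ and $B_3=K_{2,4}$.
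- On the connected minors of braids, ZD-SC is polynomial and the other three variants are NP-complete. This class contains all stars. It excludes $K_{2,5}$, since braids are subgraphs of Ding's type-I graphs, which have no such minor [Din17].

In the last class, $B_m$ has at least $2^{m-1}$ partitions into two connected zones. Listing partitions would therefore not give Theorem 11.

## 6 Conclusion and Further Research

We have classified the four variants of zone tariff design on all minor-closed network classes. With $N$ in the input, every infinite class is hard, and a single line already rules out any finite approximation ratio unless P = NP. With fixed $N$, single counting and connected zones each enlarge the range of networks on which we obtain polynomial algorithms.

The exponents of these algorithms are linear in $N$, but their dependence on the excluded minors is large. Reducing it for trees and ring networks would be a step towards practical use. It also remains open here how well the hard cases with single counting and fixed $N$ can be approximated, and how the classification changes when passengers choose their routes in response to the fares.

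## References

[BK03] L. Babel, H. Kellerer. Design of tariff zones in public transportation networks: theoretical results and heuristics. *Math. Methods Oper. Res.* 58, 2003.

[Bod96] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.

[CFK+15] M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.

[CHKX06] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.

[Din17] G. Ding. Graphs without large $K_{2,n}$-minors. arXiv:1702.01355, 2017.

[GVY97] N. Garg, V. V. Vazirani, M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18, 1997.

[HKP+25] M. Hoefer, L. Kauther, P. Pabst, B. Peis, K. V. Tran. Fare zone assignment on trees. arXiv:2512.19493, 2025.

[HS04] H. W. Hamacher, A. Schöbel. Design of zone tariff systems in public transportation. *Oper. Res.* 52, 2004.

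[IKKO21] T. Ito, N. Kamiyama, Y. Kobayashi, Y. Okamoto. Algorithms for gerrymandering over graphs. *Theor. Comput. Sci.* 868, 2021.

[OB17] B. Otto, N. Boysen. Zone-based tariff design in public transportation networks. *Networks* 69, 2017.

[RS86] N. Robertson, P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

[She72] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41, 1972.

[SU22] A. Schöbel, R. Urban. The cheapest ticket problem in public transport. *Transp. Sci.* 56, 2022.

[SU25] A. Schöbel, R. Urban. Fare structure design in public transport. arXiv:2502.08228, 2025.

[TSOA80] S. Tsukiyama, I. Shirakawa, H. Ozaki, H. Ariyoshi. An algorithm to enumerate all cutsets of a graph in linear time per cutset. *J. ACM* 27, 1980.
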